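# Capacitated Network Design with Three Terminals - The Exact Strength of Partition Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the bidirected capacity expansion model of Bienstock and Günlük on an arbitrary network in which only three nodes exchange traffic. We show that the feasible capacity vectors are described by the cut-set inequalities and the simplex relaxation of three-terminal cut. By a known rounding theorem, capacities satisfying the cut-set and three-partition inequalities therefore become feasible when multiplied by 12/11.

Our main result is that finer partitions do not improve this factor. For every $\varepsilon>0$ there are $\gamma>0$ and arbitrarily large planar networks, with $n$ nodes and integral data, that need $12/11-\varepsilon$ times their total capacity, although every way of shrinking them to at most $\gamma n$ nodes gives a feasible network. The lower bound thus applies to all valid inequalities in the capacity variables that come from such partitions, including those obtained by integer rounding.

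## 1 Introduction and Formulation.

This paper concerns the capacity expansion problem (CEP) of Bienstock and Günlük [6]. They describe the feasible capacity vectors of a three-node network, and obtain inequalities for larger networks by shrinking each class of a three-partition to a node. In closing, they raise the issue of partitions with more than three classes. We determine what such partitions achieve in the worst case when the traffic is confined to three nodes.

Let $G=(V,E)$ be a connected undirected graph with $n$ nodes, three of which are the *terminals* $1,2,3$. There is a demand $t_{ij}\ge 0$ from terminal $i$ to terminal $j$, and no other traffic. A vector $z\in\mathbb R^E_+$ is *feasible* if the demands can be routed simultaneously and fractionally, with at most $z_e$ units of flow in each direction of each edge $e$. Let $\mathcal R$ be the set of feasible vectors. In CEP we have $z=C+x+\lambda y$, where $C$ is the existing capacity and the nonnegative integral vectors $x,y$ count the added batches of sizes $1$ and $\lambda$.

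For a partition $\Pi$ of $V$, the network $G/\Pi$ is obtained by shrinking every class to a node. Parallel edges are kept, and edges and demands inside a class are dropped. The classes need not be connected. Define

$$\mathcal R_k=\{z\in\mathbb R^E_+ : z \text{ is feasible in } G/\Pi \text{ for every } \Pi \text{ with at most } k \text{ classes}\},$$

so that $\mathcal R_2\supseteq\mathcal R_3\supseteq\dots\supseteq\mathcal R_n=\mathcal R$. Let $\kappa_k$ be the least number such that $\kappa_k\mathcal R_k\subseteq\mathcal R$ in every three-terminal instance. We prove that

$$\kappa_2=\frac43,\qquad \kappa_3=\kappa_4=\kappa_5=\dots=\frac{12}{11}. \tag{1}$$

A gap of $12/11-\varepsilon$ remains even for $k=\gamma n$, where $\gamma>0$ depends only on $\varepsilon$. Since $\mathcal R_n=\mathcal R$, this range of $k$ is optimal up to the value of $\gamma$.

These results bear most directly on formulations in the capacity variables alone, such as those of Barahona [5] and Stoer and Dahl [19]. A formulation with flow variables already enforces $z\in\mathcal R$. We return to that case at the end of Section 5.

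Three-node networks were analyzed by Magnanti, Mirchandani and Vachani [16] in the undirected model, and in [6] in the present one. Atamtürk and Günlük compare the two models in [4]. For partitions with more classes, see Agarwal [1] and the survey [3].

The constant 12/11 comes from the three-terminal cut problem. Călinescu, Karloff and Rabani [7] relaxed that problem by placing the nodes in a triangle. Cheung, Cunningham and Tang [10] and Karger, Klein, Stein, Thorup and Young [15] proved that restricting the nodes to the three vertices of the triangle loses a factor of exactly 12/11 in the worst case. We use their upper bound, and our networks are modifications of their examples. We show that essentially the same loss occurs when the nodes may occupy any $\gamma n$ freely chosen points. Vicari [20] obtained the ratio 12/11 on related instances of the Steiner tree problem.

Shrinking has also been studied under the name of contraction-based flow sparsification. For undirected networks, Chen and Tan [8] show that boundedly many classes give quality $1+\varepsilon$ with five terminals, while with six terminals no bounded number gives quality below $1+10^{-18}$. Chen, Tan and Yang [9] obtain larger gaps when the number of terminals grows and the number of classes is nearly linear in it. In the bidirected model we obtain the exact constant, with three terminals and a number of classes linear in the size of the whole network.

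Several ideas in the proofs have earlier sources. The retraction in Section 2 follows the tropical duality of Hirai and Koichi [12] for directed multiflows. Section 4 uses the principle that gradients cannot concentrate in a convex cone of nonsingular matrices, which we take from Alberti's rank-one theorem [2] and work on the vanishing mass conjecture [11]. Lemma 4.1 is a probabilistic counterpart of the idea behind Jones' theorem [14] on bi-Lipschitz pieces. We prove the forms of these statements that we need.

We now fix notation. Terminal indices are read modulo 3, and $\mathbf e_1,\mathbf e_2,\mathbf e_3$ are the unit vectors of $\mathbb R^3$. We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm (for matrices, the Frobenius norm). If $q\in\mathbb R^3$ has coordinate sum zero, then $\|q\|=\frac12\sum_i|q_i|$. We put $\alpha^+=\max\{\alpha,0\}$ and $z(E')=\sum_{e\in E'}z_e$, and $\delta(S)$ is the set of edges leaving $S$. Finally,

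$$T(i)=\max\Big\{\sum_{j\ne i}t_{ij},\ \sum_{j\ne i}t_{ji}\Big\},\qquad \theta=\max_{(i,j,l)}\{t_{ij}+t_{il}+t_{jl}\},$$

where $(i,j,l)$ ranges over the orderings of the terminals.

## 2 Three-terminal Inequalities.

Lemma 4.2 of [6] states that on the complete graph with three nodes, $z\ge0$ is feasible exactly when $z(\delta(i))\ge T(i)$ for all $i$ and $z(E)\ge\theta$. With transit nodes, the last inequality must be replaced by a larger family.

**Definition 2.1** *Let $\Delta=\{q\in\mathbb R^3_+:q_1+q_2+q_3=1\}$. A* **placement** *is a map $u:V\to\Delta$ with $u(i)=\mathbf e_i$ for each terminal $i$. It gives the edge $e=\{v,v'\}$ the length $\ell_u(e)=\|u(v)-u(v')\|$. We write $z\cdot\ell_u=\sum_e z_e\ell_u(e)$.*

**Theorem 2.2** *In a three-terminal instance, $z\ge 0$ is feasible if and only if*

$$z(\delta(S))\ge T(i)\quad\text{whenever } S\cap\{1,2,3\}=\{i\}, \tag{2}$$

$$z\cdot\ell_u\ge\theta\quad\text{for every placement } u. \tag{3}$$

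*Proof.* A *directed metric* is a function $d:V\times V\to\mathbb R_+$ that vanishes on the diagonal and satisfies the triangle inequality. By linear programming duality ([13], [17]), $z$ is feasible if and only if every directed metric satisfies

$$\sum_{e=\{v,v'\}} z_e\,\big(d(v,v')+d(v',v)\big)\ \ge\ \sum_{i\ne j}t_{ij}\,d(i,j). \tag{4}$$

Every feasible vector satisfies the cut conditions (2). To obtain (3), label the terminals so that $\theta=t_{12}+t_{13}+t_{23}$, and apply (4) to

$$d(v,v')=\max\{0,\ u_1(v)-u_1(v'),\ u_3(v')-u_3(v)\}.$$

Here $d(1,2)=d(1,3)=d(2,3)=1$ and $d(v,v')+d(v',v)=\|u(v)-u(v')\|$.

Conversely, assume (2) and (3), and let $d$ be a directed metric. Put

$$\rho=\sum_i d(i,i+1)-\sum_i d(i,i-1),\qquad b_i=d(i+1,i)+d(i,i-1)-d(i+1,i-1).$$

By exchanging two labels if needed, we may assume $\rho\ge0$. Each $b_i$ is nonnegative, and direct calculation gives

$$b_i+b_j+\rho=d(i,j)+d(j,i)\quad(i\ne j),\qquad \sum_i b_i+\rho=\sum_i d(i,i-1). \tag{5}$$

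We show that $\sum_i b_iT(i)+\rho\theta$ lies between the two sides of (4).

*The right-hand side.* Consider a transportation problem in which customer $i$ requires $d(i,i-1)$. A supply $b_i$ may serve customers $i$ and $i+1$, and a supply $\rho$ may serve all three. The totals agree by (5). Moreover $b_i\le d(i,i-1)+d(i+1,i)$, and any two supplies together reach every customer. Hall's condition therefore holds, so there are $\alpha,\beta,\zeta\ge0$ with

$$\alpha_i+\beta_i=b_i,\qquad \sum_i\zeta_i=\rho,\qquad d(i,i-1)=\alpha_i+\beta_{i-1}+\zeta_i .$$

On the ordered pairs of terminals, give weight $\alpha_i$ to the two pairs leaving $i$, weight $\beta_i$ to the two pairs entering $i$, and weight $\zeta_i$ to the three pairs that follow the ordering $(i,i+1,i+2)$. The total weight equals $d$ on the pairs $(i,i-1)$, and by (5) also on their reverses. Hence the right-hand side of (4) is at most $\sum_i b_iT(i)+\rho\theta$.

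*The left-hand side.* Map $V$ to the plane $\{p\in\mathbb R^3:\sum_i p_i=\rho\}$ by

$$p_i(v)=d(i-1,v)-d(i,v)+d(i,i+1)-d(i-1,i+1).$$

Then $\|p(v)-p(v')\|\le d(v,v')+d(v',v)$, and $p(i)=\rho\mathbf e_i+b_i(\mathbf e_i-\mathbf e_{i+1})$.

The plane is covered by $\rho\Delta$ and the regions $W_i=\{p:p_i\ge0\ge p_{i+1}\}$. Define

$$U(p)=\begin{cases}p & p\in\rho\Delta,\\ \min\{p_i,\rho\}\,\mathbf e_i+(\rho-p_i)^+\,\mathbf e_{i-1} & p\in W_i,\end{cases}\qquad g_i(p)=\big(\min\{p_i-\rho,\,-p_{i+1}\}\big)^+ .$$

On $W_i\cap\rho\Delta$ both formulas for $U$ give $p$, and on $W_i\cap W_{i+1}$ both give $\rho\mathbf e_i$. Thus $U$ is a continuous map onto $\rho\Delta$.

Cutting each $W_i$ along $p_i=\rho$ divides the plane into seven convex pieces. On $W_i\cap\{p_i\ge\rho\}$ only $g_i$ varies, and on the other four pieces only $U$ varies. Within each piece, therefore,

$$\|U(p)-U(p')\|+\sum_i|g_i(p)-g_i(p')|\le\|p-p'\|. \tag{6}$$

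Subdividing the segment from $p$ to $p'$ extends (6) to all pairs of points.

The function $g_i(p(\cdot))$ equals $b_i$ at terminal $i$ and zero at the other terminals. Integrating (2) over its level sets shows that its $z$-weighted variation over the edges is at least $b_iT(i)$. If $\rho>0$, then $U(p(\cdot))/\rho$ is a placement, so by (3) the weighted variation of $U(p(\cdot))$ is at least $\rho\theta$. By (6), the left-hand side of (4) is at least $\sum_i b_iT(i)+\rho\theta$. ∎

When $u$ takes only the values $\mathbf e_1,\mathbf e_2,\mathbf e_3$, inequality (3) says that the capacity across a three-partition separating the terminals is at least $\theta$. We call this a *three-partition inequality*.

**Corollary 2.3** *Let $z\ge0$ satisfy (2). Then $\frac43z$ is feasible. If $z$ also satisfies the three-partition inequalities, then $\frac{12}{11}z$ is feasible.*

*Proof.* Applying (2) to the level sets of $u_1,u_2,u_3$ gives $z\cdot\ell_u\ge\frac12\sum_iT(i)$. Since $\theta\le T(i)+T(j)$ for all $i\ne j$, we have $\theta\le\frac23\sum_iT(i)$. This proves the first statement.

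The rounding theorem of [10] and [15] states that for all $z\ge0$ and every placement $u$, some placement $u'$ with values in $\{\mathbf e_1,\mathbf e_2,\mathbf e_3\}$ has $z\cdot\ell_{u'}\le\frac{12}{11}z\cdot\ell_u$. The second statement follows from Theorem 2.2. ∎

**Example 2.4** *On the complete graph with three nodes, let the only demands be $t_{12}=t_{23}=2$, and let all capacities be 1. Then (2) holds, but $z(E)=3$ and $\theta=4$. Hence $\kappa_2=4/3$.*

## 3 Triangular Networks.

Let $m$ be a positive integer and $N=3m$. The graph $G_m$ has node set $\{v\in\mathbb Z^3_+:\sum_i v_i=N\}$, and two nodes are adjacent when they differ by some $\mathbf e_i-\mathbf e_j$. Terminal $i$ is the node $N\mathbf e_i$. This graph is planar and has $n=\binom{N+2}{2}$ nodes. The placement $u(v)=v/N$ gives every edge length $1/N$, so every feasible $z$ satisfies

$$z(E)\ge N\theta. \tag{7}$$

This is the inequality that partitions will fail to approximate.

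**Definition 3.1** *For $a\in\mathbb Z^3_+$ with $\sum_i a_i=N-1$, the* **cell** *$a$ is the triangle with nodes $a+\mathbf e_1,a+\mathbf e_2,a+\mathbf e_3$. It is a* **$j$-corner cell** *if $a_j\ge2m$, and a* **central cell** *if all $a_j<2m$.*

Every edge lies in exactly one cell. There are $m(m+1)/2$ cells in each corner and $3m^2$ central cells.

We define capacities $z^0$, a variant of the weights in [10] and [15]. Put one unit on each edge of a central cell. In a $j$-corner cell $a$, put one unit on each of the two edges at $a+\mathbf e_j$. In addition, the $s$-th edge along each side of the large triangle receives

$$r_s=2(m-1)+(m+1-s)^++(s-2m)^+,\qquad s=1,\dots,N.$$

Since $r_s=r_{N+1-s}$, the vector $z^0$ is invariant under permutations of the coordinates. Its total is

$$z^0(E)=9m^2+3m(m+1)+3\big(6m(m-1)+m(m+1)\big)=N(11m-4). \tag{8}$$

Given a placement $u$, let $\operatorname{per}(a)$ be the total $\ell_u$-length of the edges of cell $a$, and put

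$$\operatorname{div}(a)=\sum_j u_j(a+\mathbf e_j)-1,\qquad D(u)=\sum_{a\text{ central}}\big(\operatorname{per}(a)-2\operatorname{div}(a)\big).$$

**Lemma 3.2** *Every placement $u$ of $G_m$ satisfies $z^0\cdot\ell_u\ge12m-4+D(u)$.*

*Proof.* The unit capacities in the central cells contribute $D(u)+2\sum_{a\text{ central}}\operatorname{div}(a)$. We collect the terms $u_j(a+\mathbf e_j)$ by nodes. A node with all coordinates below $2m$ contributes $1-\sum_{j:v_j=0}u_j(v)$. A node with $v_j=2m$ contributes $u_j(v)$, and no other node appears. There are $\binom{N+2}2-3\binom{m+2}2=3m^2-2$ nodes of the first kind. Hence

$$\sum_{a\text{ central}}\operatorname{div}(a)=-2+\sum_j\Big(\sum_{v:\,v_j=2m}u_j(v)-\sum_{v:\,v_j=0,\ \|v\|<2m}u_j(v)\Big). \tag{9}$$

In a $j$-corner cell, the edge $\{a+\mathbf e_j,a+\mathbf e_i\}$ has length at least $u_j(a+\mathbf e_j)-u_j(a+\mathbf e_i)$. These differences telescope along the lines of direction $\mathbf e_j-\mathbf e_i$. The unit capacities in corner $j$ thus contribute at least

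$$\sum_{i\ne j}\ \sum_{v:\,v_i=0,\ v_j\ge2m}u_j(v)\ -\ 2\sum_{v:\,v_j=2m}u_j(v). \tag{10}$$

When we add twice (9) to the three expressions (10), the sums over $v_j=2m$ cancel. What remains is $-4$ plus one term for each side of the large triangle. For the side $v^0,\dots,v^N$ from terminal $i$ to terminal $j$, with third index $l$, the term is

$$J=\sum_{s=0}^{m}u_i(v^s)-2\sum_{s=m+1}^{2m-1}u_l(v^s)+\sum_{s=2m}^{N}u_j(v^s).$$

Let $\ell_s$ be the length of $\{v^{s-1},v^s\}$. We have

$$u_i(v^s)\ge1-\sum_{s'\le s}\ell_{s'},\qquad u_j(v^s)\ge1-\sum_{s'>s}\ell_{s'},$$

and adding these gives $-u_l(v^s)\ge1-\sum_{s'=1}^N\ell_{s'}$. Substitution yields $J\ge4m-\sum_s r_s\ell_s$. The additional capacities on this side contribute exactly $\sum_s r_s\ell_s$, and the lemma follows. ∎

The placement $u(v)=v/N$ has $D(u)=-m$ and satisfies Lemma 3.2 with equality. Thus $D(u)$ accounts for the whole difference between $12m$ and $11m$.

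## 4 Placements with Few Values.

In this section we show that, after a small increase of the capacities, a placement needs a linear number of distinct values to profit appreciably from the term $D(u)$.

Identify the plane of $\Delta$ isometrically with $\mathbb R^2$, with the centroid as origin. For a linear map $A$ of this plane, let

$$F(A)=\sum_{i<j}\|A(\mathbf e_i-\mathbf e_j)\|-2\operatorname{tr}A .$$

We will see that $D(u)$ is essentially the integral of $F$ over the gradient of $u$. The function $F$ is convex and positively homogeneous, and

$$F(A)\ge0\quad\text{if } A \text{ is singular.} \tag{11}$$

Indeed, write $Aq=(\nu\cdot q)\,b$, where $\nu\in\mathbb R^3$ and $b$ has coordinate sum zero. The sum of the three norms is $2(\max_i\nu_i-\min_i\nu_i)\|b\|$, while $\operatorname{tr}A=\nu\cdot b\le(\max_i\nu_i-\min_i\nu_i)\|b\|$.

We will average the gradient over smaller and smaller neighborhoods, and stop when $F$ is nearly nonnegative. By convexity, stopping gives a lower bound. If the process never stops, then either the gradient becomes very large or the map spreads its values over a set of substantial area. Two lemmas make this precise. Throughout, $B$ is a standard planar Brownian motion.

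**Lemma 4.1** *Let $h>0$ and let $\mathcal K$ be a compact set of nonsingular $2\times2$ matrices. Let $Y_r\in\mathbb R^2$ and $A_r\in\mathbb R^{2\times2}$ be bounded continuous martingales on $[0,h]$ with*

$$dY=A\,dB,\qquad dA=G^1dB^1+G^2dB^2 .$$

*Let $\tau\le h$ be a stopping time such that $A_r\in\mathcal K$ for $r\le\tau$. Then for every open set $S$ of area at most $\xi<1$,*

$$\Pr(\tau=h,\ Y_h\in S)=O\big(1/\log(1/\xi)\big),$$

*where the constant depends only on $h$ and $\mathcal K$.*

*Proof.* All constants in this proof depend only on $h$ and $\mathcal K$. Put $\sigma^2=|G^1|^2+|G^2|^2$. Then

$$\mathbb E\int_0^\tau\sigma^2\,dr=\mathbb E|A_\tau-A_0|^2=O(1). \tag{12}$$

*A weight that is large on $S$.* We use the iteration of Rubio de Francia [18]. Let $Mf(y)$ be the supremum of the averages of $|f|$ over discs containing $y$. By the Hardy-Littlewood theorem, $M$ is bounded on $L^2(\mathbb R^2)$, say with norm $c_0\ge1$. With $f=\xi^{-1/2}\mathbf 1_S$, define

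$$\omega=1+\sum_{j\ge0}(2c_0)^{-j}M^jf .$$

This function is bounded, at least 1 everywhere, and at least $\xi^{-1/2}$ on $S$. The $L^2$ norm of $\omega-1$ is at most 2, and $M\omega\le2c_0\omega$. By the last property, doubling the radius of a disc multiplies the integral of $\omega$ over it by at most $8c_0$.

*A potential.* For nonsingular $A$ and $s>0$, let $P$ denote convolution with the centered Gaussian density of covariance $\Gamma=sAA^{\mathsf T}/2$. Define functions of $(y,A,s)$ by

$$L=\log P\omega,\qquad \varphi=PL,\qquad q=P|\nabla L|^2,$$

where $\nabla$ and $\partial^\alpha$ denote derivatives in $y$. Note that $\varphi\ge0$.

Let $A\in\mathcal K$. A derivative $\partial^\alpha$ of the Gaussian density is $O(s^{-1-|\alpha|/2}e^{-c|y|^2/s})$ for some $c>0$. The density itself is at least a constant times $1/s$ on the disc of radius $\sqrt s$. Summing over dyadic annuli and using the doubling property, we get $|\partial^\alpha P\omega|=O(s^{-|\alpha|/2})P\omega$ for $|\alpha|\le4$. Consequently

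$$|\partial^\alpha L|=O(s^{-|\alpha|/2}),\qquad 1\le|\alpha|\le4. \tag{13}$$

For any bounded $g$, differentiating the density and applying the Cauchy-Schwarz inequality gives

$$|\partial^\alpha Pg|=O(s^{-|\alpha|/2})\,(P|g|^2)^{1/2},\qquad|\alpha|\le2. \tag{14}$$

Let $\partial_Q$ be the derivative with respect to $\Gamma$ in a symmetric direction $Q$, and write $Q:\nabla^2=\sum_{i,j}Q_{ij}\partial_i\partial_j$. For fixed $g$ we have $\partial_QPg=\frac12Q:\nabla^2Pg$. Therefore

$$\partial_QL=\tfrac12Q:\nabla^2L+\tfrac12\nabla L^{\mathsf T}Q\nabla L,\qquad \partial_Q\varphi=Q:\nabla^2\varphi+\tfrac12P(\nabla L^{\mathsf T}Q\nabla L). \tag{15}$$

We draw three consequences. First, taking $Q=AA^{\mathsf T}/2$, we obtain for some $c_1>0$

$$\tfrac12AA^{\mathsf T}:\nabla^2\varphi-\partial_s\varphi=-\tfrac14P|A^{\mathsf T}\nabla L|^2\le-c_1q .$$

Second, (13) and (15) give $\partial_Q\varphi=O(|Q|/s)$ and $\partial_{Q'}\partial_Q\varphi=O(|Q||Q'|/s^2)$. The first and second derivatives of $\Gamma$ in $A$ are $O(s)$, so the second derivatives of $\varphi$ in $A$ are $O(1)$.

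Third,

$$\nabla\partial_Q\varphi=Q:\nabla^2P(\nabla L)+\tfrac12\nabla P(\nabla L^{\mathsf T}Q\nabla L).$$

By (14), and since $P|\nabla L|^4=O(q/s)$, both terms are $O(|Q|\sqrt q/s)$. The mixed second derivatives of $\varphi$ in $y$ and $A$ are therefore $O(\sqrt q)$.

*The estimate.* By Itô's formula, before time $\tau$ the process $\varphi_r=\varphi(Y_r,A_r,h-r)$ has drift at most

$$-c_1q+O(\sigma\sqrt q)+O(\sigma^2)\le O(\sigma^2).$$

The $L^2$ bound on $\omega-1$ gives $\varphi_0=O(1)$. Together with (12), this shows that $\mathbb E\,\varphi_{\min\{r,\tau\}}=O(1)$, uniformly in $r<h$.

Suppose that $\tau=h$ and $Y_h\in S$. Since $S$ is open and $L\ge0$, we have $\liminf_{r\to h}\varphi_r\ge\frac12\log(1/\xi)$. Fatou's lemma completes the proof. ∎

**Lemma 4.2** *For all $\eta,h>0$ there are $\Lambda,\xi>0$ with the following property. Let $w:\mathbb R^2\to\mathbb R^2$ be Lipschitz with $|w|\le1$, and let $S$ be an open set of area at most $\xi$. Assume that $w(p)\in S$ for almost every $p$ with $|\nabla w(p)|<\Lambda$. Then for every $p_0$, the random matrix $A_h=\nabla w(p_0+B_h)$ satisfies*

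$$\mathbb E\big[F(A_h)+2\eta(1+|A_h|)\big]\ge0. \tag{16}$$

*Proof.* Let $w_s$ be the convolution of $w$ with the Gaussian density of covariance $sI$. The processes

$$Y_r=w_{h-r}(p_0+B_r),\qquad A_r=\nabla w_{h-r}(p_0+B_r)$$

are the conditional expectations at time $r$ of $w(p_0+B_h)$ and $A_h$. They are bounded continuous martingales of the form in Lemma 4.1, with $G^l=\partial_l\nabla w_{h-r}(p_0+B_r)$. Since $|w|\le1$, we have $|A_0|=O(h^{-1/2})$.

Put $\mu=\mathbb E|A_h|$ and $F_\eta(A)=F(A)+\eta(1+|A|)$. We must show that $\mathbb EF_\eta(A_h)\ge-\eta(1+\mu)$. If $F_\eta(A_0)\ge0$, this follows from convexity, so assume otherwise.

Take $\Lambda$ larger than $2/\eta$ and larger than the bound on $|A_0|$. Let $\tau$ be the first time at which $F_\eta(A_r)=0$, or $|A_r|=\Lambda$, or $r=h$. Up to time $\tau$, the matrix $A_r$ lies in the compact set

$$\mathcal K=\{A:F_\eta(A)\le0,\ |A|\le\Lambda\},$$

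whose members are nonsingular by (11). By convexity and optional stopping,

$$\mathbb EF_\eta(A_h)\ge\mathbb EF_\eta(A_\tau)\ge-O(\Lambda)\Big(\Pr(|A_\tau|=\Lambda)+\Pr(\tau=h,\ Y_h\in S)\Big), \tag{17}$$

with an absolute constant.

We bound the first probability, using constants that depend only on $\eta$ and $h$. With $\sigma^2=|G^1|^2+|G^2|^2$ as before, the drift of $|A_r|$ is

$$\frac1{2|A|}\sum_{l=1}^2\Big(|G^l|^2-\langle G^l,A/|A|\rangle^2\Big).$$

The sum vanishes only if $G^l=\beta_lA$ for some scalars $\beta_1,\beta_2$. By the symmetry of second derivatives, the second column of $G^1$ equals the first column of $G^2$. For nonsingular $A$ this forces $\beta_1=\beta_2=0$.

Before time $\tau$, the matrix $A/|A|$ lies in $\{A':|A'|=1,\ F(A')\le-\eta\}$, a compact set of nonsingular matrices. By compactness, the drift is at least $c\sigma^2/|A|$, where $c>0$ depends only on $\eta$. Since $\mathbb E|A_\tau|\le\mu$,

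$$\mathbb E\int_0^\tau\frac{\sigma^2}{|A_r|}\,dr=O(\mu). \tag{18}$$

Now let $X_r=2\operatorname{tr}A_r$. Up to time $\tau$ we have $X_r\ge-F(A_r)\ge\eta(1+|A_r|)$. The drift of $X\log X$ is therefore $O(\sigma^2/|A|)$, and (18) gives $\mathbb E[X_\tau\log X_\tau]\le O(1+\mu)$. As $X\log X\ge-1$, we conclude that

$$\Lambda\Pr(|A_\tau|=\Lambda)=O\Big(\frac{1+\mu}{\log(\eta\Lambda)}\Big).$$

Fix $\Lambda$, depending only on $\eta$ and $h$, so that the first probability contributes at least $-\eta(1+\mu)/2$ to (17). This fixes $\mathcal K$. By Lemma 4.1 we can then choose $\xi$ so that the second contributes at least $-\eta/2$. ∎

Note that $\Lambda$ and $\xi$ do not depend on the Lipschitz constant of $w$. We may therefore apply the lemma on grids of any size.

**Theorem 4.3** *For every $\varepsilon>0$ there is $\gamma_0>0$ such that, for all sufficiently large $m$, the graph $G_m$ has positive rational capacities $z$, invariant under permutations of the coordinates, with*

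*(i) $z(E)\le(11+\varepsilon)mN$, and*

*(ii) $z\cdot\ell_u\ge(12-\varepsilon)m$ for every placement $u$ with at most $\gamma_0n$ distinct values.*

*Proof.* In this proof the constants hidden by $O(\cdot)$ are absolute. Fix a small rational $\eta>0$. Let $H=\{p\in\Delta:p_j\le2/3\text{ for all }j\}$ be the central hexagon, and put

$$H'=\{p\in H:\operatorname{dist}(p,\partial H)\ge\eta\},\qquad Z=\{p\in H:\operatorname{dist}(p,\partial H)\le2\eta\}.$$

Repeated reflections in the sides of $\Delta$ tile the plane. Let $\mathcal G$ be the group they generate. Put $\psi(p)=\Pr(p+B_h\in H')$. A point $p\notin Z$ is at distance at least $\eta$ from $\partial H'$, and it satisfies

$$|\psi-\mathbf 1_H|(p)\le\exp\big(-\operatorname{dist}(p,\partial H')^2/2h\big).$$

We can thus choose $h$, depending only on $\eta$, so that

$$\sum_{g\in\mathcal G}|\psi-\mathbf 1_H|(gp)\le\eta+\mathbf 1_Z(p)\quad\text{for all } p \text{ interior to }\Delta. \tag{19}$$

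Let $\Lambda$ and $\xi$ be given by Lemma 4.2.

Draw each node $v$ of $G_m$ at $v/N$, so that the edges divide $\Delta$ into small triangles. Given a placement $u$ with $k$ distinct values, let $w$ be affine on each small triangle, with $w(v/N)=u(v)$. Extend it to the plane by $w(gp)=w(p)$.

If $|\nabla w|<\Lambda$ on a small triangle, then on that triangle $w$ stays at distance less than $2\Lambda/N$ from a value of $u$. The open discs of this radius about the values have total area at most $4\pi k\Lambda^2/N^2$. This is at most $\xi$ when $k\le\gamma_0n$, for a suitable $\gamma_0$ depending only on $\eta$. For such $u$, Lemma 4.2 applies.

Integrating (16) over $p_0\in H'$ gives

$$\int_{\mathbb R^2}\psi\,\big[F(\nabla w)+2\eta(1+|\nabla w|)\big]\ge0 .$$

We replace $\psi$ by $\mathbf 1_H$. By (19) and the bound $|F(A)|=O(|A|)$, we obtain

$$\int_HF(\nabla w)\ge-O\Big(\eta+\eta\int_\Delta|\nabla w|+\int_Z|\nabla w|\Big). \tag{20}$$

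We next express (20) in terms of edges. For $e=\{v,v+\mathbf e_i-\mathbf e_j\}$ with $i<j$, let

$$f_e=\begin{cases}\ell_u(e)-2\big(u_i(v+\mathbf e_i-\mathbf e_3)-u_i(v)\big)& j=3,\\ \ell_u(e)& j=2.\end{cases}$$

Then $|f_e|\le3\ell_u(e)$. Since $\operatorname{tr}A=(A(\mathbf e_1-\mathbf e_3))_1+(A(\mathbf e_2-\mathbf e_3))_2$, the value of $F(\nabla w)$ on a small triangle is $N$ times the sum of $f_e$ over its edges. For a cell $a$, that sum is $\operatorname{per}(a)-2\operatorname{div}(a)$.

Each small triangle has area $\sqrt3/(2N^2)$. Each edge interior to $H$ lies in two small triangles of $H$, exactly one of which is a central cell. Hence

$$\Big|D(u)-\frac N{\sqrt3}\int_HF(\nabla w)\Big|\le\frac32\sum_{e\subset\partial H}\ell_u(e).$$

Also, $N$ times the integral of $|\nabla w|$ over a small triangle is at most a constant times the total $\ell_u$-length of its edges. Let $E_Z$ be the set of edges of the small triangles that meet $Z$. It includes the edges on $\partial H$. From (20) we get, for an absolute integer constant $c_2>0$,

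$$D(u)\ge-c_2\Big(\eta N+\eta\sum_{e\in E}\ell_u(e)+\sum_{e\in E_Z}\ell_u(e)\Big). \tag{21}$$

Define $z_e=z^0_e+c_2\eta+c_2$ for $e\in E_Z$, and $z_e=z^0_e+c_2\eta$ otherwise. This vector is positive, rational and symmetric, and it does not depend on $u$. By Lemma 3.2 and (21),

$$z\cdot\ell_u\ge12m-4-c_2\eta N .$$

For $N\ge1/\eta$ we have $|E_Z|=O(\eta N^2)$, so (8) gives $z(E)\le11mN+O(\eta N^2)$. Taking $\eta$ small and then $m$ large proves (i) and (ii). ∎

## 5 Partitions with Many Classes.

We now combine Theorems 2.2 and 4.3. Two nonzero demands suffice.

**Theorem 5.1** *For every $\varepsilon>0$ there is $\gamma>0$ with the following property. For all sufficiently large $m$, the planar graph $G_m$ has positive integral capacities $z$ and integral demands $t_{12}=t_{23}$, all other demands being zero, such that*

*(i) $z$ is feasible in $G_m/\Pi$ for every partition $\Pi$ with at most $\gamma n$ classes, and*

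*(ii) every vector $z'$ that is feasible in $G_m$ has $z'(E)\ge(12/11-\varepsilon)\,z(E)$.*

*Proof.* Choose a rational $\varepsilon'\in(0,1)$ with $(12-\varepsilon')/(11+\varepsilon')\ge12/11-\varepsilon$. Take $z$ and $\gamma_0$ from Theorem 4.3 for $\varepsilon'$. Put $\gamma=\gamma_0/2$, and assume $\gamma n\ge3$. Let $t_{12}=t_{23}=(12-\varepsilon')m/2$. Then $\theta=(12-\varepsilon')m$, and $T(i)=\theta/2$ for each $i$. Statement (ii) follows from (7) and Theorem 4.3(i).

We next check (2). By symmetry, the minimum capacity of a cut isolating one terminal from the other two is the same for all three terminals. The union of such cuts for two terminals separates all three. It therefore contains every edge across some three-partition that separates the terminals, and by Theorem 4.3(ii) its capacity is at least $\theta$. Each isolating cut thus has capacity at least $\theta/2$.

Let $\Pi$ have at most $\gamma n$ classes. By splitting off at most two terminals, we obtain a refinement $\Pi'$ that separates the terminals and has at most $\gamma_0n$ classes. The cuts of $G_m/\Pi'$ are cuts of $G_m$, so (2) holds there. Its placements are placements of $G_m$ with at most $\gamma_0n$ values, so (3) holds as well. By Theorem 2.2, $z$ is feasible in $G_m/\Pi'$, and hence in $G_m/\Pi$.

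Multiplying $z$ and the demands by a common denominator makes the data integral. ∎

Corollary 2.3, Example 2.4 and Theorem 5.1 together prove (1).

We turn to the integer program. Let the two kinds of batch on edge $e$ cost $c_e\ge0$ and $c'_e\ge0$, let flows be free, and let $\mathrm{OPT}$ be the optimal value of CEP. Define

$$\mathcal P_k=\bigcap_{\Pi}\operatorname{conv}\{(x,y)\in\mathbb Z^E_+\times\mathbb Z^E_+:\ C+x+\lambda y\text{ is feasible in }G/\Pi\},$$

where $\Pi$ ranges over the partitions with at most $k$ classes. Let $\mathrm{LB}_k$ be the minimum cost over $\mathcal P_k$. This bound uses every valid inequality in $x$ and $y$ for every such shrunken problem. For $k\ge3$ these include all the cut-set and three-partition facets of [6].

**Corollary 5.2** *Fix an integer $\lambda\ge1$ and $0<\varepsilon<1/11$, and let $\gamma$ be as in Theorem 5.1. The following hold for three-terminal instances without flow costs.*

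*(i) If $C=0$ and $k\ge3$, then $\mathrm{OPT}\le\frac{12}{11}\mathrm{LB}_k+\sum_e(c_e+c'_e)$.*

*(ii) There are arbitrarily large planar instances with $C=0$ in which $\mathrm{OPT}\ge(\frac{12}{11}-\varepsilon)\mathrm{LB}_k$ for all $3\le k\le\gamma n$, and the additive term in (i) is an arbitrarily small fraction of $\mathrm{OPT}$.*

*(iii) There are arbitrarily large planar instances with $C>0$, $c_e=1$ and $c'_e=\lambda$, in which $\mathrm{LB}_k=0$ for all $k\le\gamma n$ but $\mathrm{OPT}\ge(\frac1{11}-\varepsilon)C(E)$.*

*Proof.* For (i), if $(x,y)\in\mathcal P_k$, then $x+\lambda y\in\mathcal R_k$. By Corollary 2.3, rounding up $\frac{12}{11}(x,y)$ gives a feasible solution.

For the other two statements, take the network of Theorem 5.1 with $c_e=1$ and $c'_e=\lambda$, so that cost equals added capacity. If $C=0$, the integral point $(z,0)$ lies in $\mathcal P_k$. This gives the ratio in (ii), and multiplying $z$ and the demands by a large integer makes the additive term negligible. If $C=z$, then $(0,0)\in\mathcal P_k$, which gives (iii). ∎

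Part (iii) also says something about the formulation with flow variables. Multiply $C$ and the demands by a small number $\beta>0$. Then $\mathcal P_k$ is still the whole nonnegative orthant, and $\mathrm{OPT}\ge1$. By Corollary 2.3, the point $x=C/11$, $y=0$ supports a feasible flow, and its cost tends to zero with $\beta$. Thus, with existing capacities, the flow relaxation strengthened by all of $\mathcal P_k$ has an unbounded integrality ratio. This statement does not cover the flow-cut-set inequalities of [6], which involve the flow variables.

## 6 Extensions.

Three questions remain. First, our argument gives a very small $\gamma$, and we have not determined how the best $\gamma$ depends on $\varepsilon$. The theorem does not rule out gains from finer partitions on networks of moderate size.

Second, Corollary 5.2 determines the worst-case ratio of $\mathrm{OPT}$ to $\mathrm{LB}_k$ for $C=0$ only up to an additive rounding term. When the demands are small compared with one batch, that term matters and the ratio may exceed 12/11.

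Finally, Theorem 2.2 relies on a planar geometry that is special to three terminals. It would be interesting to know whether, for every fixed number of terminals, the worst-case strength of $k$-partition inequalities also stops improving at some finite $k$.
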